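# TIME BOUNDS FOR THE NEURAL COMPETITION IN BAYESIAN CLASSIFICATION, WITH AND WITHOUT INTERNEURONS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian classification, winner-take-all, lateral inhibition, recurrent neural networks, lower bounds.

**Abstract:** A Bayesian decision among $m$ classes can be extracted by a competition with one neuron per class. We study how fast this can be done by rectified linear networks with fixed real weights, no biases and exact arithmetic. Each class neuron starts at its score, and each additional neuron (interneuron) starts at a fixed multiple of the total score. The best score is assumed to have relative margin at least $\delta$, and the network may depend on $m$ and $\delta$. Without interneurons, the optimal time is $(1/2+o(1))\,m\ln(1/\delta)$ as $m\to\infty$ and $\delta\to0$, and uniform inhibition attains it. A large but absolute constant number of interneurons reduces the time to $O(\log\log m)$ for every $\delta>0$. For sufficiently small $\delta$ this order is optimal, even with $m$ interneurons. With the same constant number of interneurons, one network decides all inputs having a unique maximum in $O(\log m/\log\log m)$ steps.

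## 1 PRELIMINARIES

Competition among neurons is the usual connectionist device for turning a list of scores into a decision. In the Bayesian classifier of State et al. (2007), each of the $m$ classes has one neuron, which excites itself with weight $1$ and inhibits the others with weight $-\varepsilon$. That paper argues that the competition ends after finitely many steps, but does not bound their number. We ask how much time can be saved by choosing other weights, and how much by adding a bounded number of neurons.

Let $h_q\ge0$ be the product of the estimated prior and the estimated density of class $q$ at the observed pattern, and let $L$ be the loss function. The Bayesian decision minimizes the risk $T(i)=\sum_q h_qL(q,i)$. Equivalently, it maximizes the nonnegative *score*

$$x_i=\sum_q h_q\,\big(\max L-L(q,i)\big).$$

For the 0–1 loss we have $x=h$, so we regard $x$ as an arbitrary nonnegative vector.

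The passage to scores is needed. As printed, the competition of State et al. starts from $-T$, uses the activation $\min(u,0)$, and retains the *largest* risk. For instance, with $\varepsilon=1/2$ it sends $(-1,-2)$ to $(0,-3/2)$. We keep its architecture, start it from the scores, and use the activation $[u]_+=\max(u,0)$.

A *network with $k$ interneurons* consists of a real square matrix $W$ of order $m+k$ and a vector $c\in\mathbb R_+^k$. Its evolution is

$$(1)\qquad s(0)=(x,\sigma c),\quad \sigma=\sum_i x_i,\qquad s(t+1)=[Ws(t)]_+ .$$

The first $m$ coordinates are the *class neurons*. For normalized scores, the initial state of the interneurons does not depend on the input.

Denote the two largest entries of $x$ by $x_{(1)}\ge x_{(2)}$. For $0\le\delta<1$, let $X_\delta$ be the set of $x\in\mathbb R^m_+$ that have a unique largest entry and satisfy

$$x_{(1)}-x_{(2)}\ge\delta\,(x_{(1)}+x_{(2)}).$$

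The index of the largest entry is the *winner*. A network *decides $X_\delta$ in time $\tau$* if, for all $x\in X_\delta$ and all $t\ge\tau$, the winner is the only positive class neuron. Let $\tau_k(m,\delta)$ be the least such time over all networks with $k$ interneurons, and $\infty$ if there is none. It is nonincreasing in $k$.

Put $k_0=10^4$ and $\delta_m=\frac18(9m^3)^{-\log_2\log_5m}$. Our results imply that, as $m\to\infty$, uniformly for $0<\delta\le\delta_m$ and $k_0\le k\le m$,

$$(2)\qquad \tau_0(m,\delta)\sim\frac m2\ln\frac1\delta,\qquad \tau_k(m,\delta)=\Theta(\log\log m).$$

The competition with uniform inhibition is the MAXNET of Lippmann (1987). Its convergence was analyzed by Floréen (1991) and by Koutroumbas and Kalouptsidis (1994). The upper bound in Theorem 1 is of this classical kind, whereas the lower bound covers every weight matrix. Known faster schemes adjust the inhibition during the run (Yang et al., 1995), or use a comparator tree with order $m$ additional neurons (Lippmann, 1987). Lynch et al. (2017) traded auxiliary neurons against time in a different task, symmetry breaking among stochastic spiking neurons.

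The order $\log\log m$ goes back to parallel comparison algorithms (Valiant, 1975). Safran et al. (2024) approximate the maximum at this depth with a feedforward network of width $40m$, whose layers have different weights. Safran (2026) proves a depth lower bound of this order for exact computation of the maximum at linear width. Theorem 2 adapts the Turán argument of Valiant and Safran to inputs with a margin.

Our main contribution is that this speed can be reached with one weight matrix and $m+O(1)$ neurons in total. We know of no earlier network of that size and of the form (1) whose worst-case time is sublinear in $m$ and independent of the margin.

Storing a control sequence in the digits of a number is a device of Siegelmann and Sontag (1995). Huang et al. (2026) combine it with rotating registers and quadratic selectors to run scalar programs in a fixed recurrence of width $m+O(1)$. We use devices of the same kind. A fast competition, however, must perform order $m$ operations at once, and almost all its neurons are occupied by the input. The new ingredient is a compression of four scores into three that needs no spare neuron and preserves the winner.

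## 2 QUANTITATIVE ANALYSIS OF THE COMPETITION

**Theorem 1.** Let $m\ge4$, $0<\delta<1$ and $\rho=(1+\delta)/(1-\delta)$. Then

$$\Big(\frac{m-1}{2\rho^2}-1\Big)\ln\frac1\delta\ \le\ \tau_0(m,\delta)\ \le\ \Big\lceil\frac{m-1}{2}\ln\frac1\delta\Big\rceil .$$

In particular, $\tau_0(m,0)=\infty$.

**Proof:** For the upper bound, use uniform inhibition with $\varepsilon=1/(m-1)$. The update preserves the weak order of the neurons, the winner remains positive and strictly largest, and a silent neuron remains silent. Let 1 be the winner and 2 a runner-up. If $s_2(t)>0$, then

$$s_1(t)-s_2(t)=(1+\varepsilon)^t(x_1-x_2),\qquad s_1(t)+s_2(t)\le(1-\varepsilon)^t(x_1+x_2).$$

Hence $1>\delta\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^t\ge\delta e^{2\varepsilon t}$, which gives the upper bound.

For the lower bound, put $\gamma=2\rho^2/(m-1)$. We may assume $\gamma<1$. Suppose that $W$ decides $X_\delta$ in time $\tau$.

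On the input $e_i$, the $i$-th unit vector, both $s(\tau)$ and $s(\tau+1)$ are positive multiples of $e_i$. Thus $W_{ii}>0$, and $W_{ji}\le0$ for $j\ne i$. Consequently a silent neuron remains silent, and the winner must be positive at all times.

Put $\alpha_{ij}=-W_{ij}/W_{ii}$. The input with entry $\rho$ at $i$ and entries $1$ elsewhere belongs to $X_\delta$, so $\sum_{j\ne i}\alpha_{ij}<\rho$. By averaging, some pair satisfies $\alpha_{ij}+\alpha_{ji}<2\rho/(m-1)$. On states supported on this pair, the network acts through the matrix

$$M=\begin{pmatrix}a&-a\alpha\\-b\beta&b\end{pmatrix},\qquad a\ge b>0,\quad \alpha,\beta\ge0,\quad \rho(\alpha+\beta)<\gamma,$$

where the pair has been ordered so that $a\ge b$.

We claim that $b(\rho-\beta)>\rho a(1-\alpha\rho)$. Suppose not. For $s=(1,\lambda)$ with $0\le\lambda\le\rho$, we would have

$$(Ms)_1\ge a(1-\alpha\rho)>0,\qquad (Ms)_2\le b(\rho-\beta)\le\rho\,(Ms)_1 .$$

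The set $\{s_1>0,\ 0\le s_2\le\rho s_1\}$ would then be invariant. The first neuron would never become silent on the input $(1,\rho)$, although it must lose.

The claim gives $0\le a-b<a\alpha\rho-b\beta/\rho$. The eigenvalues $\mu_+\ge\mu_-$ of $M$ are real, $\mu_+\ge a$, and

$$(\mu_+-\mu_-)^2=(a-b)^2+4ab\alpha\beta\le(a\alpha\rho+b\beta/\rho)^2\le(a\gamma)^2 .$$

Therefore $\mu_-/\mu_+\ge1-\gamma$.

The sign pattern of $M$ is preserved by taking powers, so

$$B=M^\tau=\begin{pmatrix}b_{11}&-b_{12}\\-b_{21}&b_{22}\end{pmatrix},\qquad b_{ij}\ge0 .$$

On the input $(\rho,1)$, the network follows the powers of $M$ until the second coordinate becomes nonpositive. This happens by time $\tau$, and the first coordinate is then positive. The set $\{s_1>0\ge s_2\}$ is invariant under $M$, so $b_{22}\le\rho b_{21}$. The input $(1,\rho)$ gives $b_{11}\le\rho b_{12}$ in the same way. Hence $\det B\le(1-\rho^{-2})b_{11}b_{22}$. With $r=(\mu_-/\mu_+)^\tau\in(0,1]$, we obtain

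$$\frac r{(1+r)^2}=\frac{\det B}{(\operatorname{tr}B)^2}\le\frac{1-\rho^{-2}}4=\frac{\delta}{(1+\delta)^2}.$$

The left side increases on $(0,1]$, so $(1-\gamma)^\tau\le r\le\delta$. Since $-\ln(1-\gamma)\le\gamma/(1-\gamma)$, we get $\tau\ge(1/\gamma-1)\ln(1/\delta)$, as required. The last assertion follows by letting $\delta\to0$. ∎

The next bound limits what interneurons can achieve.

**Theorem 2.** Let $k\le m$, and let $t\ge0$ be an integer with $5^{2^t}\le m$. If $0\le\delta\le\frac18(9m^3)^{-t}$, then $\tau_k(m,\delta)>t$.

**Proof:** Fix a network. For $l=0,\dots,t$ we construct nested boxes $B_l\subset[0,1]^m$ such that $s(l)$ is an affine function of $x$ on $B_l$. In $B_l$, the coordinates in a set $J_l$ range over a common interval $[c_l-r_l,c_l+r_l]$, and the other coordinates have fixed values at most $c_l-r_l$. Moreover,

$$|J_l|\ge5m\cdot5^{-2^l}\ge5,\qquad r_l=\tfrac12(9m^3)^{-l}.$$

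Start with $B_0=[0,1]^m$.

On $B_l$, the at most $2m$ coordinates of $Ws(l)$ are affine functions of the free variables. For each nonconstant one, join by an edge two variables whose coefficients are largest in modulus. By Turán's theorem, a graph with $N$ vertices and $E$ edges has an independent set of size at least $N^2/(N+2E)$. Choose such a set $J_{l+1}\subset J_l$. Then $|J_{l+1}|\ge|J_l|^2/(5m)$.

Choose $c_{l+1}$ uniformly in $[c_l,c_l+r_l/2]$. Independently, fix each variable of $J_l\setminus J_{l+1}$ uniformly in $[c_l-r_l,c_l-r_l/2]$. Since $r_{l+1}\le r_l/2$, this defines a box $B_{l+1}\subset B_l$ of the required shape.

Let $f$ be one of the nonconstant affine functions, and let $H$ be the largest modulus of its coefficients. The value of $f$ at the center of $B_{l+1}$ depends on one of the random variables with a coefficient of modulus at least $H/m$. This is clear if some newly fixed variable has such a coefficient. Otherwise the variable with the largest coefficient belongs to $J_{l+1}$, and the other end of its edge does not. All coefficients except the largest then have modulus below $H/m$. Thus the coefficient of $c_{l+1}$, which is the sum of the coefficients over $J_{l+1}$, has modulus at least $H/m$.

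On $B_{l+1}$, the function $f$ differs from its central value by at most $mHr_{l+1}$. The probability that it changes sign on this box is therefore at most

$$\frac{2mHr_{l+1}}{(H/m)(r_l/2)}=\frac4{9m}.$$

There are at most $2m$ functions, so for some choice none changes sign. For this choice $s(l+1)$ is affine on $B_{l+1}$.

Finally, take distinct $i,j\in J_t$, and move the center of $B_t$ by $\lambda(e_i-e_j)$. For $r_t/2\le|\lambda|\le r_t$, the resulting input has margin at least $r_t/4\ge\delta$. If the network decided $X_\delta$ in time $t$, then $s_i(t)$ would vanish at $\lambda=-r_t$ and $\lambda=-r_t/2$ and be positive at $\lambda=r_t$. This is impossible for an affine function. ∎

## 3 NEURAL IMPLEMENTATION WITH INTERNEURONS

A *circuit* is a finite sequence of gates, each computing the positive part of a linear combination of the inputs and of earlier gates. Its output is a linear combination of inputs and gates. Its *depth* is the largest number of gates on a directed path. A circuit *separates* an input $a$ if its output $\theta$ satisfies $a_{(2)}\le\theta<a_{(1)}$.

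We first show that a separating circuit of linear size can be run inside the class neurons themselves.

**Theorem 3.** Let $m\ge2$, $0\le\delta<1$, $p=652$ and $w=\lceil m/p\rceil+1$. Suppose that a circuit of depth $D$ with at most $10w$ gates separates every $a\in\mathbb R_+^w$ that has a unique maximum and satisfies $a_{(1)}-a_{(2)}\ge\delta a_{(1)}/4$. Then

$$\tau_{k_0}(m,\delta)\le C(D+1),$$

where $C$ is an absolute constant.

**Proof:** Items 1–5 construct a system with a fixed matrix and time-dependent activation functions. Items 6 and 7 turn it into a network of the form (1).

**1. The switched system.** Put $n=pw$, and extend $x\in X_\delta$ by zeros to $\mathbb R^n$. Divide the coordinates into $p$ *cells* of length $w$, so that coordinate $p(u-1)+j$ is entry $u$ of cell $j$. Write $v^j\in\mathbb R^w$ for cell $j$ of a vector $v$. The cells are arranged cyclically, and maxima and minima of cells are taken entrywise.

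Consider the evolution

$$(3)\qquad y(0)=x,\qquad y(t+1)=\phi_{t+1}(Ay(t)).$$

On each cell, $\phi_t$ acts in one of three *modes*: it keeps the cell, rectifies it by $[\cdot]_+$, or erases it to zero. The modes may depend on the time and on the cell, but not on $x$. We shall choose $A$, the modes, a time $\tau=O(D+1)$ and a linear map $\Psi$ so that

$$(4)\qquad \Psi y(\tau)=g\,(1,i,i^2),$$

where $i$ is the winner and $g=g(x)>0$.

Add null gates to the given circuit, and group its gates into vectors $z_1,\dots,z_{10}\in\mathbb R^w$. Its equations become

$$(5)\qquad z_\nu=\Big[\Gamma_\nu a+\sum_{\mu=1}^{10}\Lambda_{\nu\mu}z_\mu\Big]_+,\qquad \theta\mathbf 1=\Theta_0a+\sum_{\mu=1}^{10}\Theta_\mu z_\mu,$$

where $\mathbf 1$ is the all-ones vector. Let $\mathcal L$ be the list of the 121 square matrices in (5), together with $-I$ and $\frac12I$.

**2. The matrix and its instructions.** Split the cells into 163 disjoint windows of four consecutive cells. Call 133 of them *stations* and the other 30 *plain windows*. Each station has a target cell $j$ and a linear map $\ell_j(v)$ that reads only the other cells of its window. We provide one station for each of the following maps:

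- (a) $0$;
- (b) $v^{j-2}$, $v^{j-1}$, $v^{j+1}$, $v^{j+2}$;
- (c) $\frac12(v^{j+2}+v^{j+3})$, $\frac12(v^{j+1}+v^{j+2})$, $\frac12(v^{j-1}+v^{j-2})$, $\frac12(v^{j-2}+v^{j-3})$;
- (d) $v^{j+1}+v^{j+2}$;
- (e) $\Lambda v^{j+1}$, for each of the 123 matrices $\Lambda$ in $\mathcal L$.

Define $(Gv)^j=v^j-\ell_j(v)$ at targets and $(Gv)^j=v^j$ elsewhere. No map $\ell_j$ reads a target, so $G$ is invertible, and its inverse adds $\ell_j$ back. Let $R$ be the cyclic shift $(Rv)^{j+1}=v^j$, and put

$$A=GRG^{-1},\qquad v(t)=G^{-1}y(t).$$

Then $v(t+1)=G^{-1}\phi_{t+1}(GRv(t))$. If all cells are kept, $v$ is merely shifted. If exactly one cell is not kept, we can make the shift be followed by one of these instructions:

- Erasing a target $j$ performs $v^j:=\ell_j(v)$.
- Rectifying a target $j$ performs $v^j:=\max(v^j,\ell_j(v))$.
- In the station with $\ell_j(v)=v^{j+1}$, erasing cell $j+1$ performs $(v^j,v^{j+1}):=(v^j-v^{j+1},0)$.

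Call $v^{r+t}(t)$ the content of *register* $r$ at time $t$. Shifts do not change these contents. Every register passes every cell within $p$ steps. Hence any of the instructions can be applied at any position in the ring of registers, at a cost of at most $p$ steps.

**3. Freeing registers.** Consider the four registers that start in a plain window. They contain unmodified score vectors, say $P_1,P_2,P_3,P_4$. Using the stations (c), replace them by

$$P_l'=\max\big(P_l,\tfrac12(P_3+P_4)\big)\quad(l=1,2),$$

$$P_l'=\max(P_l,V)\quad(l=3,4),\qquad V=\tfrac12(P_1'+P_2').$$

We have $V\ge\frac12(P_3+P_4)\ge\min(P_3,P_4)$. In each entry, therefore, at least one of $P_3',P_4'$ equals $V$. Putting $d=P_3'-P_4'$, we get

$$(6)\qquad P_3'=V+[d]_+,\qquad P_4'=V+[-d]_+ .$$

Apply the third instruction to replace $(P_3',P_4')$ by $(d,0)$. The three vectors $P_1',P_2',d$ determine all four modified vectors, and one register is free.

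Do this for all 30 plain windows. Let $\tilde x$ be the score vector in which each $P_l$ is replaced by $P_l'$, and put $\Delta=x_{(1)}-x_{(2)}$. A mean of two distinct coordinates of $x$ is at most $x_{(1)}-\Delta/2$. The replacements for $l=1,2$ thus leave the winning score unchanged and all other scores at most $x_{(1)}-\Delta/2$. Repeating the argument for $l=3,4$ gives

$$(7)\qquad \tilde x_i=x_{(1)},\qquad 0\le\tilde x_l\le x_{(1)}-\Delta/4\quad(l\ne i).$$

**4. Working with the free registers.** The $p-30$ occupied registers hold the *stored data*, which from now on are moved but never destroyed. Use 29 of the free registers as variables and the last one as a hole.

Copying an adjacent register into the hole, by a station (b), moves the hole and preserves the order of the other contents. Copying from distance two also exchanges the order of two adjacent contents. Thus $O(p^2)$ copies produce any prescribed arrangement of the contents and the hole.

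We can therefore bring any operands next to the hole, write a result into it, and use the old location of the assigned variable as the new hole. Together with station (a), this implements each of the operations

$$Z:=0,\quad Z:=[Z]_+,\quad Z:=Z',\quad Z:=Z'+Z'',\quad Z:=\Lambda Z'\quad(\Lambda\in\mathcal L)$$

in a bounded number of steps. Here $Z$ is a variable, and $Z',Z''$ are distinct variables or stored data. Subtraction, halving, maximum and minimum are obtained from these operations.

Every cell $\tilde x^j$ can now be computed from the stored data by a bounded number of operations. For a plain window, it is either stored or given by (6). For a station cell other than the target, it is the stored vector $v^j(0)$. For a target, it is $v^j(0)-\ell_j(v(0))$.

**5. The program.** Start with $a=b=0$ in $\mathbb R^w$. For $j=1,\dots,p$, execute

$$b:=\max(b,\min(a,\tilde x^j)),\qquad a:=\max(a,\tilde x^j).$$

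Then $a_u$ and $b_u$ are the two largest numbers in *column* $u$, that is, among $\tilde x^1_u,\dots,\tilde x^p_u$. By (7), $a$ has a unique maximum and $a_{(1)}-a_{(2)}\ge\Delta/4\ge\delta a_{(1)}/4$. The given circuit therefore separates $a$.

Set $z_1=\dots=z_{10}=0$, and perform $D$ sweeps of the ten assignments given by (5). By induction on $l$, after $l$ sweeps every gate of depth at most $l$ has its correct value and retains it. Compute $\theta\mathbf 1$ from (5). Then compute, by repeated addition,

$$E_q=\sum_{j=1}^p j^q\,\big[\tilde x^j-\max(b,\theta\mathbf 1)\big]_+,\qquad q=0,1,2 .$$

Write the winner as $i=p(u^*-1)+j^*$. Its score exceeds both $b_{u^*}$ and $\theta$. The other scores in its column are at most $b_{u^*}$, and the scores in other columns are at most $a_{(2)}\le\theta$. Hence $E_q=g\,(j^*)^q e_{u^*}$ for one number $g>0$.

Expanding $i$ and $i^2$ shows that $g$, $gi$ and $gi^2$ are fixed linear forms in the entries of $E_0,E_1,E_2$. The final locations of these variables do not depend on $x$, and $v=G^{-1}y$. This proves (4).

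The program uses 15 named variables, and the remaining 14 suffice for intermediate results. It has $O(D+1)$ operations, since $p$ is an absolute constant. Thus $\tau=O(D+1)$.

**6. Generating the modes.** For any binary sequence $(\omega(t))_{t\ge0}$, put

$$\xi(t)=2\sum_{l\ge0}\omega(t+l)\,3^{-l}.$$

This number lies in $[0,1]$ when $\omega(t)=0$ and in $[2,3]$ when $\omega(t)=1$. Hence

$$\omega(t)=[\xi(t)-1]_+-[\xi(t)-2]_+,\qquad \xi(t+1)=3\xi(t)-6\omega(t).$$

Take one interneuron holding $\sigma$, and three holding $\sigma\xi(t)$, $\sigma[\xi(t)-1]_+$ and $\sigma[\xi(t)-2]_+$. By these identities, they can be initialized and updated as in (1). The signal $\sigma\omega(t)$ is a fixed linear form in their state. Each further binary sequence costs three more interneurons.

**7. The network.** All modes are positively homogeneous. After rescaling $A$ and $\Psi$, we may assume that every entry of $A$ has modulus at most $1/4$. Let $\phi_{\tau+1}$ erase all cells.

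For $1\le t\le\tau+1$, let $\iota(t),\zeta(t)\in\{0,1\}^n$ indicate the coordinates that $\phi_t$ keeps and erases, respectively. At all other times let both vectors be zero. Put $\beta(\tau)=0$, and $\beta(t)=1$ for $t\ne\tau$. The modes are constant on cells, so item 6 supplies the signals $\sigma\iota(t)$, $\sigma\iota(t+1)$, $\sigma\zeta(t+1)$ and $\sigma\beta(t)$ with $3(3p+1)+1$ interneurons.

No mode increases the modulus of a coordinate. Consequently there is a $K$, independent of $x$, such that $K\sigma$ bounds the maximum norms of $Ay(t)$ and $\Psi y(t)$ for all $t\le\tau$, and also that of $2g\Psi e_i$.

Let $U$ be the $n\times3$ matrix whose row $l$ is $(1-2l^2,\,4l,\,-2)$. Introduce neurons $S\in\mathbb R^n$ and $Y,Z\in\mathbb R^3$, with $S(0)=x$ and $Y(0)=Z(0)=0$. The first $m$ coordinates of $S$ are the class neurons. Writing $\hat y(t)=S(t)-K\sigma\iota(t)$, define

$$S(t+1)=\big[A\hat y(t)+K\sigma\iota(t+1)-K\sigma\zeta(t+1)+UZ(t)\big]_+,$$

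$$Y(t+1)=\big[\Psi\hat y(t)-K\sigma\beta(t)\mathbf 1\big]_+,\qquad Z(t+1)=[Z(t)+Y(t)]_+ .$$

Every expression in brackets is a fixed linear function of the current state. This is therefore a network of the form (1). Its number of interneurons is $(n-m)+(9p+4)+6\le11p+10<k_0$.

Suppose that $t\le\tau$, $\hat y(t)=y(t)$ and $Z(t)=0$. A kept coordinate receives the offset $K\sigma$, passes through the rectifier unchanged, and loses the offset in $\hat y(t+1)$. A rectified coordinate receives no offset. An erased coordinate receives $-K\sigma$ and becomes zero. Thus $\hat y(t+1)=y(t+1)$. Also $Y(t+1)=0$ unless $t=\tau$. By induction and (4),

$$S(\tau+1)=0,\qquad Y(\tau+1)=g(1,i,i^2),\qquad Z(\tau+1)=0 .$$

At time $\tau+2$ the state therefore has the form

$$S=\lambda e_i\quad(0\le\lambda\le2g),\qquad Y=0,\qquad Z=g(1,i,i^2),$$

with $\lambda=0$. From any such state at a time $t\ge\tau+2$, the next step leaves $Y$ and $Z$ unchanged and gives

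$$S_l(t+1)=\big[A_{li}\lambda+g\,(1-2(l-i)^2)\big]_+ .$$

Since $|A_{li}\lambda|\le g/2$, this is zero for $l\ne i$ and lies in $[g/2,3g/2]$ for $l=i$. The network thus decides $X_\delta$ in time $\tau+3$. ∎

It remains to supply the circuits. The first is a variant of the construction of Safran et al. (2024), modified to tolerate ties among losers and to have linear total size.

For the second we use Theorem 1 of the preprint of Zimmermann (2026): for every $N\ge3$, the maximum of $N$ real numbers is computed exactly by a rectified linear network with two hidden layers of widths $O(N^2)$ and $2^{O(N\log N)}$. Its biases can be deleted, as is seen by evaluating it at $\lambda x$, dividing by $\lambda$, and letting $\lambda\to\infty$.

**Theorem 4.** There is an absolute constant $C'$ such that, for all $m\ge16$, $k\ge k_0$ and $0<\delta<1$,

$$\tau_k(m,\delta)\le C'\log\log m,\qquad \tau_k(m,0)\le C'\frac{\log m}{\log\log m}.$$

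**Proof:** Let $\delta>0$, and let $a$ be as in Theorem 3. Put $\Sigma=\sum_ua_u$ and $\eta=\delta/(4w)$. Then $a_{(1)}-a_{(2)}\ge\eta\Sigma>0$. For $N$ numbers in $[0,\Sigma]$, define

$$F(z_1,\dots,z_N)=\sum_i\Big[z_i-\eta^{-1}\sum_{j\ne i}[z_j-z_i+\eta\Sigma]_+\Big]_+ .$$

This uses $N^2$ gates and has depth at most two. Term $i$ vanishes if $z_j\ge z_i$ for some $j\ne i$. Hence $0\le F\le\max_i z_i$. The upper bound is attained if the maximum exceeds every other number by at least $\eta\Sigma$.

Let $f_0=0,f_1=1,f_2=1,\dots$ be the Fibonacci numbers. Start with the list $a$. At level $l=1,2,\dots$, divide the list into blocks of size $2^{f_l}$, the last possibly shorter, and replace each block by its value of $F$. Stop when one number remains. This takes $O(\log\log m)$ levels.

The product of the block sizes before level $l$ is $2^{f_{l+1}-1}$. If that level is executed, its list has length at most $2w/2^{f_{l+1}-1}$, so it uses at most $4w\,2^{-f_{l-1}}$ gates. Since $\sum_{l\ge0}2^{-f_l}<5/2$, there are fewer than $10w$ gates in total.

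At every level, the block containing the maximum returns $a_{(1)}$, and all other blocks return at most $a_{(2)}$. Subtracting $\eta\Sigma$ from the final number therefore separates $a$. Theorem 3 gives the first bound.

For $\delta=0$ we compute $\theta=a_{(2)}$ exactly. Start with the ordered pairs $(a_u,0)$, and merge pairs by retaining the two largest numbers. Two pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ are merged with three gates, into

$$\big(\max(\alpha,\alpha'),\ \max(\min(\alpha,\alpha'),\beta,\beta')\big).$$

A binary tournament thus has at most $3w$ gates. This already gives time $O(\log m)$ without the cited result.

For the stated bound, put $N=\lceil(\log_2m)^{1/3}\rceil$. The second largest number in a list equals the largest sum of two distinct entries minus the largest entry. By the cited result, up to $N$ pairs can be merged in depth two with at most $H=2^{O(N^2\log N)}$ gates.

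Run the binary tournament for $\lceil\log_2H\rceil$ levels, or until it ends. At most $\lceil w/H\rceil$ pairs remain. Finish with an $N$-ary tournament, which needs at most $w/H$ merges. The circuit has at most $4w$ gates and depth

$$O\Big(N^2\log N+\frac{\log m}{\log N}\Big)=O\Big(\frac{\log m}{\log\log m}\Big).$$

Theorem 3 gives the second bound. ∎

Theorems 1 and 4, together with Theorem 2 for $t=\lfloor\log_2\log_5m\rfloor$, establish (2).

## 4 CONCLUSIONS

In the model (1) with exactly one neuron per class, uniform inhibition with $\varepsilon=1/(m-1)$ is asymptotically optimal among all real weight matrices as $m\to\infty$ and $\delta\to0$. A constant number of interneurons removes the dependence of the time on the margin and reduces its dependence on $m$ from linear to doubly logarithmic. For small positive margins, increasing their number to $m$ gains at most a constant factor.

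The construction is not intended for practical use. Its constants are very large, its weights are not uniformly bounded, and no tolerance to noise is claimed. We have not determined the least number of interneurons that produces the speed-up. For $\delta=0$, a gap remains between the lower bound of order $\log\log m$ and the upper bound of order $\log m/\log\log m$.
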